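# Max-Min SIR Power Control under Bounded Interference - The Optimal Deterministic Rate with Two Coordination Steps

Claude

*Autonomous unpublished manuscript*

***Abstract*—The standard algorithm for the max-min weighted SIR problem with multiple weighted-sum power constraints rescales all powers by a network-wide factor after every SIR measurement. It converges geometrically, but it can be slow when interference dominates noise. This paper determines the best rate that a deterministic algorithm can guarantee over networks of arbitrary size. We assume fixed beamformers, exact SIR measurements, known noise powers and direct gains, and a known bound $\kappa$ on the ratio of interference plus noise to noise. First, we give an algorithm that attains the fraction $(1-1/\kappa)/\alpha$ of the optimal value after $N$ measurement rounds, where $1+\alpha+\dots+\alpha^{N+1}=\kappa$. It computes only two network-wide minima, whatever the value of $N$. Next, we prove that no deterministic algorithm guarantees a larger fraction, even with unlimited coordination. Finally, for per-cell constraints, we obtain the same fraction from exchanges between adjacent base stations alone, provided that non-adjacent cells do not interfere and some achievable common SIR target is known.**

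## I. Introduction

This paper concerns power control in a wireless network whose cross-channel gains are unknown and must be probed through measurements of the signal-to-interference-plus-noise ratio (SIR). The objective is the smallest weighted SIR, and the powers obey several weighted-sum constraints, such as one for each base station. Cai, Quek and Tan [1] expressed the optimum through spectral radii and showed that it is the least of the single-constraint optima; see also [2], [3]. They further proved that a normalized fixed-point iteration converges to it geometrically [1, Theorem 4]. That iteration needs a network-wide minimum in every round. A cheaper variant, in which only adjacent base stations communicate, was simulated in [1] without a convergence proof.

The speed of such iterations depends on a bound $\kappa$ on the ratio of interference plus noise to noise. Concave Perron-Frobenius theory gives the contraction factor $1-1/\kappa$, and it has been applied to many extensions of the problem [4]–[7]. We will see that the iteration of [1] can take about $\kappa\ln(1/\varepsilon)$ rounds to come within a factor $1+\varepsilon$ of the optimum. A second guarantee, of about $(\ln\kappa)/\varepsilon$ rounds, follows from the theory of monotone homogeneous maps by taking a componentwise minimum of rescaled iterates [8], [9]. It also needs a network-wide operation in every round. These are the best deterministic size-independent guarantees that we know of.

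Optimal rates have been studied for related problems. Lee and Ryu [10] found the rate for average-reward Markov decision processes to within a factor of 8, among methods obeying a span condition. The exact rate is known for contractions in Hilbert space [11], and the order is known for general linear systems [12]. These lower bounds do not cover the problem treated here.

In this paper we replace [1, Theorem 4] by an exact minimax result, assuming that $\kappa$, the noise powers and the direct gains are known and that measurements are exact. In Section III, we show that the power constraints decouple after finitely many rounds, with an explicit loss. In Section IV, we turn this into an algorithm with two network-wide minima in total, and we prove that no deterministic algorithm has a better worst-case guarantee. At $\varepsilon=1/\kappa$ the optimal number of rounds is about $\kappa$, whereas both earlier guarantees are about $\kappa\ln\kappa$. We also treat inexact measurements, and randomized algorithms with limited coordination. In Section V, we give a partially coordinated version for multicell systems.

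The componentwise minimum of iterates is borrowed from [8], [9], and the measurement phase is the iteration of Foschini and Miljanic [13]. The new ingredients are the averaging identity that gives the exact loss, the use of one trajectory to evaluate all SIR targets at once, and the matching converse.

Vectors and matrices are written in boldface. Inequalities and minima of vectors are componentwise, and $(\cdot)^\mathsf{T}$ is the transpose.

## II. System Model

We use the model of [1], with $L$ streams and fixed beamformers. Stream $l$ has power $p_l$, priority $\beta_l>0$, direct gain $G_{ll}>0$ and noise power $n_l>0$. The cross gains form a nonnegative matrix $\mathbf F$ with zero diagonal. Define

$$A_{li}=\frac{\beta_lF_{li}}{G_{ll}},\qquad b_l=\frac{\beta_ln_l}{G_{ll}},\qquad T(\mathbf p)=\mathbf{Ap}+\mathbf b. \tag{1}$$

The weighted SIR of stream $l$ is $p_l/T_l(\mathbf p)$. A vector $\mathbf p>\mathbf 0$ is *feasible* if $\mathbf w_j^\mathsf{T}\mathbf p\le\bar P_j$ for $j=1,\dots,J$. Here $\bar P_j>0$, each $\mathbf w_j$ is nonnegative and nonzero, and every stream has positive weight in some constraint. The problem is

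$$\tau_*=\max_{\mathbf p\text{ feasible}}\Gamma(\mathbf p),\qquad \Gamma(\mathbf p)=\min_l\frac{p_l}{T_l(\mathbf p)}. \tag{2}$$

Fix $\kappa>1$ and put $\gamma=1-1/\kappa$. Let $\mathcal C_\kappa$ be the class of networks, of any size, for which

$$T(\mathbf p)\le\kappa\mathbf b\quad\text{for every feasible }\mathbf p. \tag{3}$$

Thus no interference-to-noise ratio can exceed $\kappa-1$. Every network lies in some $\mathcal C_\kappa$.

An algorithm knows $\kappa$, $\mathbf b$ and the constraints, but not $\mathbf A$. In one *round*, a feasible $\mathbf p$ is transmitted and each stream measures its SIR, which reveals $T_l(\mathbf p)$. After $N$ rounds, the algorithm outputs a feasible vector. Measurements are exact except in Theorem 3. The iteration of [1] fits this model, although it uses neither $\kappa$ nor $\mathbf b$. If $\mathbf b$ is unknown, two extra rounds give $\mathbf b=2T(\mathbf p/2)-T(\mathbf p)$.

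Write $\mathbf a_i=\mathbf A^i\mathbf b$. An optimal $\mathbf p$ satisfies $\mathbf p\ge\tau_*T(\mathbf p)$. Iterating this inequality shows that

$$\mathbf p_*=\sum_{i\ge0}\tau_*^{i+1}\mathbf a_i \tag{4}$$

converges and is feasible. Since $\mathbf p_*=\tau_*T(\mathbf p_*)$, condition (3) gives

$$\tau_*\mathbf b\le\mathbf p_*\le\kappa\tau_*\mathbf b,\qquad \tau_*\mathbf A\mathbf p_*\le\gamma\mathbf p_*. \tag{5}$$

Hence $\mathbf p_*$ is the only fixed point of $\tau_*T$, and it is the solution described in [1, Theorem 2].

## III. Decoupling after Finitely Many Rounds

In this section, we approximate (2) using only $\mathbf a_0,\dots,\mathbf a_N$. For a target $s>0$, define $\mathbf x_0(s)=\kappa s\mathbf b$ and $\mathbf x_k(s)=sT(\mathbf x_{k-1}(s))$, and let $\mathbf y(s)$ be the minimum of the first $N+1$ of these vectors:

$$\mathbf x_k(s)=\sum_{i<k}s^{i+1}\mathbf a_i+\kappa s^{k+1}\mathbf a_k,\qquad \mathbf y(s)=\min_{0\le k\le N}\mathbf x_k(s). \tag{6}$$

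Each entry of $\mathbf y(s)$ increases continuously and strictly from $0$ to $\infty$. Each constraint therefore defines a unique level $\tau_j$ through

$$\mathbf w_j^\mathsf{T}\mathbf y(\tau_j)=\bar P_j,\qquad j=1,\dots,J. \tag{7}$$

Let $\alpha_N$ be the positive root of $1+\alpha+\dots+\alpha^{N+1}=\kappa$, and define

$$r_N=\frac{\gamma}{\alpha_N},\qquad \varepsilon_N=\frac1{r_N}-1. \tag{8}$$

**Theorem 1:** Consider a network in $\mathcal C_\kappa$, let $N\ge0$, and put $\hat\tau=\min_{1\le j\le J}\tau_j$. Then $\mathbf y(\hat\tau)$ is feasible and

$$r_N\tau_*\le\hat\tau\le\Gamma(\mathbf y(\hat\tau))\le\tau_*. \tag{9}$$

*Proof:* See Appendix A.

The main step is to show that one fixed convex combination of the vectors $\mathbf x_k(r_N\tau_*)$ equals a partial sum of (4), in every network. Their minimum is then feasible, although none of them need be. Theorem 1 is a finite counterpart of the decoupling in [1, Theorem 3], with a scalar equation in place of each spectral radius.

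## IV. Optimal Coordinated Power Control

In this section, we first show how to attain (9) from SIR measurements. We then show that the fraction $r_N$ cannot be increased.

### A. Algorithm and Convergence Rate

**Algorithm 1: Max-min weighted SIR with two coordination steps**

1) Agree on a common target $\tau_0\in(0,\tau_*]$. If none is known, use
$$\tau_0=\min_j\frac{\bar P_j}{\kappa\,\mathbf w_j^\mathsf{T}\mathbf b}.$$

2) Set $\mathbf q^{(1)}=\tau_0\mathbf b$. In round $t=1,\dots,N$, transmit $\mathbf q^{(t)}$. Each stream computes its own entries of
$$\mathbf q^{(t+1)}=\tau_0T(\mathbf q^{(t)}),\qquad \mathbf a_t=\frac{\mathbf q^{(t+1)}-\mathbf q^{(t)}}{\tau_0^{t+1}}.$$

3) For each $j$, solve (7).

4) Compute $\hat\tau=\min_{1\le j\le J}\tau_j$ and output $\mathbf p^{(N)}=\mathbf y(\hat\tau)$.

**Theorem 2:** For every network in $\mathcal C_\kappa$ and every $N\ge0$, all vectors transmitted or output by Algorithm 1 are feasible, and

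$$\Gamma(\mathbf p^{(N)})\ge\hat\tau\ge r_N\tau_*,\qquad \frac{\mathbf p_*}{1+\kappa\varepsilon_N}\le\mathbf p^{(N)}\le\bigl(1+(\kappa-1)\gamma^N\bigr)\mathbf p_*. \tag{10}$$

The level $\hat\tau$ is nondecreasing in $N$. Moreover,

$$r_N\ge\max\{\kappa^{-1/(N+1)},\,1-\gamma^{N+1}\}, \tag{11}$$

and $\varepsilon_N\sim\gamma^{N+1}/\kappa$ as $N\to\infty$ with $\kappa$ fixed.

*Proof:* See Appendix B.

*Remark 1:* Step 2 involves no coordination. Equation (7) involves only the streams that appear in constraint $j$, so a per-cell constraint is handled inside its base station. Only steps 1 and 4 combine information across constraints, and each takes a single minimum.

Recovering $\mathbf a_t$ from differences amplifies measurement errors when $\tau_0$ is far below $\tau_*$. A few restarts reduce the required precision to logarithmically many bits.

**Theorem 3:** Let $N\ge1$ and $0<\xi\le1/N$. Suppose that each measurement returns an arbitrary value in $[(1-\delta)T_l(\mathbf p),T_l(\mathbf p)]$, where

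$$\delta\le\frac{\xi}{15N\kappa^3(N+\kappa)}.$$

On every network in $\mathcal C_\kappa$, fewer than $2N$ rounds and $\lfloor\log_2N\rfloor+2$ network-wide minima suffice to find a feasible $\mathbf p$ with $\Gamma(\mathbf p)\ge r_N\tau_*/(1+\xi)^2$.

*Proof:* See Appendix C.

### B. Converse

We now allow a central controller to see every measurement and to choose arbitrary feasible probes. No span condition is imposed.

**Theorem 4:** Let $N\ge0$ and $m\ge1$, and let $J$ satisfy $\zeta:=(N+1)(N+4)/(2J)<1$. For every deterministic $N$-round algorithm, there is a network in $\mathcal C_\kappa$, with $J$ cells of $m$ streams and one sum power constraint per cell, on which the output $\mathbf p$ satisfies

$$\Gamma(\mathbf p)\le\frac{r_N+1/m}{1-\zeta}\,\tau_*. \tag{12}$$

*Proof:* See Appendix D.

**Corollary 1:** The largest fraction of $\tau_*$ that a deterministic $N$-round algorithm can guarantee on $\mathcal C_\kappa$ is exactly $r_N$. For $\varepsilon>0$, the least number of rounds with which a deterministic algorithm can guarantee $\tau_*/(1+\varepsilon)$ is

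$$\max\left\{0,\ \left\lceil\frac{\ln((\kappa-1)\varepsilon)}{\ln(\gamma(1+\varepsilon))}\right\rceil-2\right\}, \tag{13}$$

where the quotient is read as $\kappa$ when $(\kappa-1)\varepsilon=1$.

*Proof:* For the first claim, let $m,J\to\infty$ in (12) and use Theorem 2. For the second, put $\alpha=\gamma(1+\varepsilon)$. Then $r_N\ge1/(1+\varepsilon)$ holds exactly when $\sum_{i=0}^{N+1}\alpha^i\ge\kappa$. Sum the series and use $1+\kappa(\alpha-1)=(\kappa-1)\varepsilon$. □

In large networks, randomization saves at most one round unless the amount of coordination grows linearly with $L$. To state this, consider individual power constraints. Let each stream choose its powers from the known data, its own index, its own past measurements, shared random bits, and a common string of $c$ bits. The string may depend on the whole network and on the random bits. This covers any protocol whose complete message log can be written in $c$ bits.

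**Theorem 5:** For all $N\ge0$, $\kappa>1$ and $s>r_{N+1}$, there is $c_0>0$ such that the following holds for all large $L$. For every such $N$-round algorithm with $c\le c_0L$, some network in $\mathcal C_\kappa$ with $L$ streams makes the probability of a feasible output with $\Gamma(\mathbf p)\ge s\tau_*$ at most $e^{-c_0L}$.

*Proof:* See Appendix E.

*Remark 2:* Neither converse covers randomized algorithms with unlimited coordination, such as methods that recover a preconditioner from random probes [14]. Both converses also require large networks, since $L$ rounds reveal all of $\mathbf A$.

## V. Application in a Multicell System

Suppose now that the streams are partitioned into $J$ cells and that constraint $j$ involves only cell $j$. Fix a symmetric adjacency relation on the cells. Let $\eta\ge0$ be such that, for every feasible $\mathbf p$, each stream $l$ receives total interference at most $\eta n_l$ from outside its own and adjacent cells.

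We replace step 4 of Algorithm 1 by $N$ local exchanges. Base station $j$ starts from $\sigma_j^{(0)}=\tau_j$. It sets $\sigma_j^{(h+1)}$ to the minimum of $\sigma^{(h)}$ over itself and its neighbors. It then assigns to each of its streams the power

$$p_l=\min_{0\le k\le N}x_{k,l}\bigl(\sigma_j^{(N-k)}\bigr). \tag{14}$$

**Theorem 6:** Suppose that the network lies in $\mathcal C_\kappa$ and that a common target $\tau_0\in(0,\tau_*]$ is known. Then (14) is feasible and $\Gamma(\mathbf p)\ge r_N\tau_*/(1+\eta)$, whatever the size and diameter of the network.

*Proof:* See Appendix F.

When $\eta=0$, partial coordination thus has the same guarantee as full coordination. The scheme differs from the partially coordinated heuristic of [1], whose convergence we do not address.

We finish by comparing (13) with the two earlier methods.

For the iteration of [1], take a chain of $L\ge N+2$ single-stream cells with $p_l\le1$. Let $b_1=1$, and let $b_l=1/\kappa$ and $A_{l,l-1}=\gamma$ for $l\ge2$, with all other cross gains zero. This network lies in $\mathcal C_\kappa$ and has $\tau_*=1$. If the iteration starts from $\mathbf b$, every normalization factor equals one. After $N$ rounds, the first $N+1$ streams have power $1$ and the others have power $1-\gamma^{N+1}$. Stream $N+2$ then has weighted SIR $1-\gamma^{N+1}$. Asymptotically, this loss is $\kappa$ times the worst-case loss of Algorithm 1.

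The construction of [8], [9] applies to the homogeneous map $\Phi(\mathbf p)=\mathbf{Ap}+\mathbf b\max_j(\mathbf w_j^\mathsf{T}\mathbf p/\bar P_j)$. Let $s$ be the largest number with $s^N\Phi^N(\mathbf b)\le\mathbf b$. After normalization, $\min_{0\le k<N}s^k\Phi^k(\mathbf b)$ attains the level $s$, and (5) gives $s\ge\kappa^{-1/N}\tau_*$.

Table I evaluates these three formulas.

**TABLE I.** Rounds to reach $\tau_*/(1+\varepsilon)$ for $\kappa=1000$ (30 dB)

| Scheme | $\varepsilon=0.1$ | $\varepsilon=0.01$ | $\varepsilon=0.001$ | Network-wide operations |
|---|---|---|---|---|
| Iteration of [1], on the chain | 2396 | 4612 | 6905 | every round |
| Guarantee $\kappa^{-1/N}$ from [8], [9] | 73 | 695 | 6912 | every round |
| Algorithm 1, worst case | 47 | 256 | 999 | two in total |

## VI. Conclusion

We found the exact worst-case fraction of the max-min weighted SIR that deterministic power control can guarantee from $N$ exact measurement rounds, given the noise powers, the direct gains and an interference bound. Two network-wide minima are enough to attain it, and further coordination does not raise it. For per-cell constraints with interference confined to adjacent cells, local exchanges also attain it once an achievable target is known. The algorithm uses the affine form of $T$, and we have not determined the corresponding rate when the beamformers are also optimized.

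## Appendix

Throughout, $S_k=\sum_{i=0}^k\alpha^i$ and $S_{-1}=0$, so that $S_k=1+\alpha S_{k-1}$. Unless stated otherwise, $\alpha=\alpha_N$ and $r=r_N$. Then $S_{N+1}=\kappa$ and $r=S_N/S_{N+1}$.

### A. Proof of Theorem 1

We need two lemmas.

**Lemma 1:** There are $\lambda_0,\dots,\lambda_N\ge0$ with sum one such that, for all $\tau>0$,

$$\sum_{k=0}^N\lambda_k\mathbf x_k(r\tau)=\sum_{i=0}^N\tau^{i+1}\mathbf a_i. \tag{15}$$

*Proof:* Define

$$\Lambda_i=\frac{S_{N-i}}{\kappa r^{i+1}}\quad(0\le i\le N+1),\qquad\lambda_i=\Lambda_i-\Lambda_{i+1}.$$

Since $\Lambda_0=1$ and $\Lambda_{N+1}=0$, the $\lambda_i$ sum to one. The ratio $S_{k-1}/S_k=S_{k-1}/(1+\alpha S_{k-1})$ increases with $k$ and equals $r$ at $k=N+1$. Hence $S_{N-i-1}\le rS_{N-i}$, which says that $\lambda_i\ge0$.

By (6), the coefficient of $\tau^{i+1}\mathbf a_i$ on the left of (15) is

$$r^{i+1}(\kappa\lambda_i+\Lambda_{i+1})=r^{i+1}\bigl(\kappa\Lambda_i-(\kappa-1)\Lambda_{i+1}\bigr)=S_{N-i}-\frac\gamma rS_{N-i-1}.$$

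This equals one because $\gamma/r=\alpha$. □

**Lemma 2:** If $\mathbf y(s)$ is feasible, then $\Gamma(\mathbf y(s))\ge s$.

*Proof:* Condition (3) gives $sT(\mathbf y(s))\le\kappa s\mathbf b=\mathbf x_0(s)$. For $1\le k\le N$, monotonicity of $T$ gives $sT(\mathbf y(s))\le sT(\mathbf x_{k-1}(s))=\mathbf x_k(s)$. Taking the minimum over $k$ yields $sT(\mathbf y(s))\le\mathbf y(s)$. □

A minimum is at most a convex combination, so Lemma 1 and (4) give

$$\mathbf y(r\tau_*)\le\mathbf p_*. \tag{16}$$

Since $\mathbf p_*$ is feasible, $\tau_j\ge r\tau_*$ for $j=1,\dots,J$. The vector $\mathbf y(\hat\tau)$ is feasible by (7) and monotonicity. Lemma 2 and the definition of $\tau_*$ complete (9). □

### B. Proof of Theorem 2

The default value of $\tau_0$ is the level $\hat\tau$ for $N=0$, so it is at most $\tau_*$ by Theorem 1. By induction,

$$\mathbf q^{(t)}=\sum_{i<t}\tau_0^{i+1}\mathbf a_i\le\mathbf p_*.$$

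Thus the probes are feasible and step 2 recovers $\mathbf a_t$. Theorem 1 gives feasibility of the output and the first part of (10). Increasing $N$ can only decrease $\mathbf y(s)$, so it cannot decrease $\hat\tau$.

For the upper bound on the powers, $\hat\tau\le\tau_*$ and (5) give

$$\mathbf p^{(N)}\le\mathbf x_N(\tau_*)=\mathbf p_*+(\tau_*\mathbf A)^N(\kappa\tau_*\mathbf b-\mathbf p_*)\le\bigl(1+(\kappa-1)\gamma^N\bigr)\mathbf p_*.$$

For the lower bound, let $c=\min_lp_l^{(N)}/p_{*,l}$. We may assume $c<1$. Then

$$(1+\varepsilon_N)\mathbf p^{(N)}\ge\tau_*T(c\mathbf p_*)=c\mathbf p_*+(1-c)\tau_*\mathbf b\ge\Bigl(c+\frac{1-c}\kappa\Bigr)\mathbf p_*.$$

At a coordinate attaining $c$, this reads $c\kappa\varepsilon_N\ge1-c$, as required.

In Lemma 1 we have $\Lambda_N\le1$, so $\kappa r^{N+1}\ge1$. Also, $\sum_{i\ge0}\gamma^i=\kappa$ implies $\alpha_N>\gamma$. Hence $r<1$ and $r=S_N/\kappa\ge1-\gamma^{N+1}$. This proves (11).

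Finally, multiplying $S_{N+1}=\kappa$ by $\alpha_N-1$ gives

$$(\kappa-1)\varepsilon_N=\alpha_N^{N+2}=\gamma^{N+2}(1+\varepsilon_N)^{N+2}.$$

The sequence $\alpha_N$ decreases and is below one once $N+2>\kappa$. So $\varepsilon_N$ decays geometrically, $(1+\varepsilon_N)^{N+2}\to1$, and $\varepsilon_N\sim\gamma^{N+1}/\kappa$. □

### C. Proof of Theorem 3

Run stages of lengths $0,1,\dots,\lfloor N/4\rfloor,\lfloor N/2\rfloor,N$, obtained by repeatedly halving $N$. There are $\lfloor\log_2N\rfloor+2$ stages, with fewer than $2N$ rounds in total. We show by induction that the stage of length $m$ uses one network-wide minimum to produce a feasible $\mathbf p$ and a common number $\ell_m$ with

$$\frac{r_m\tau_*}{(1+\xi)^2}\le\ell_m\le\Gamma(\mathbf p).$$

For $m=0$, this follows from Theorem 1.

For $m\ge1$, put $m'=\lfloor m/2\rfloor$, $\tau_0=\ell_{m'}$ and $\theta=(1+\xi)^2/r_{m'}$. Then $\tau_0\le\tau_*\le\theta\tau_0$. By (11) and $m\xi\le1$, we have $\theta^m\le e^2\kappa^2$.

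Run step 2 with the inexact measurements, obtaining $\tilde{\mathbf q}^{(t)}$ in place of the exact iterates $\mathbf q^{(t)}$. Since $T(c\mathbf p)\ge cT(\mathbf p)$ for $0\le c\le1$, induction gives

$$(1-\delta)^{t-1}\mathbf q^{(t)}\le\tilde{\mathbf q}^{(t)}\le\mathbf q^{(t)}\le\kappa\tau_0\mathbf b.$$

The probes are therefore feasible, and $\mathbf 0\le\mathbf q^{(t)}-\tilde{\mathbf q}^{(t)}\le m\delta\kappa\tau_0\mathbf b$ for $t\le m+1$. Set $\tilde{\mathbf a}_0=\mathbf b$ and

$$\tilde{\mathbf a}_t=\frac{\tilde{\mathbf q}^{(t+1)}-\tilde{\mathbf q}^{(t)}+m\delta\kappa\tau_0\mathbf b}{\tau_0^{t+1}},\qquad 1\le t\le m.$$

Then $\mathbf a_t\le\tilde{\mathbf a}_t\le\mathbf a_t+2m\delta\kappa\tau_0^{-t}\mathbf b$.

Let $\mathbf y$ and $\tilde{\mathbf y}$ be given by (6), with $m$ in place of $N$, from the exact and the estimated coefficients respectively. For $s\le\theta\tau_0$,

$$\mathbf 0\le\tilde{\mathbf y}(s)-\mathbf y(s)\le2m\delta\kappa(m+\kappa)\theta^ms\mathbf b\le\xi s\mathbf b\le\xi\mathbf y(s). \tag{17}$$

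Let $\tilde\tau$ be the largest $s\le\theta\tau_0$ for which $\tilde{\mathbf y}(s)$ is feasible. Finding it takes one network-wide minimum. Because $\tilde{\mathbf y}(s)/s$ is nondecreasing, (16) and (17) give $\tilde{\mathbf y}(r_m\tau_*/(1+\xi))\le\mathbf p_*$. Hence $\tilde\tau\ge r_m\tau_*/(1+\xi)$.

Output $\mathbf p=\tilde{\mathbf y}(\tilde\tau)$. The vector $\mathbf y(\tilde\tau)\le\mathbf p$ is also feasible, so Lemma 2 and (17) give

$$\mathbf p\ge\mathbf y(\tilde\tau)\ge\tilde\tau T(\mathbf y(\tilde\tau))\ge\frac{\tilde\tau}{1+\xi}T(\mathbf p).$$

Taking $\ell_m=\tilde\tau/(1+\xi)$ completes the induction. □

### D. Proof of Theorem 4

We use a resisting oracle in the sense of [15], choosing the gains while the algorithm runs.

Let all priorities, direct gains and noise powers equal one. Put $P=S_N$ and give each cell the budget $mP$. Let $\mathbf z\in[0,P]^J$ list the mean powers of the cells under a feasible $\mathbf p$. For a probability vector $\boldsymbol\mu$ on the cells, or for $\boldsymbol\mu=\mathbf 0$, say that stream $l$ *has profile* $\boldsymbol\mu$ if $F_{li}=\alpha\mu_j/m$ for every stream $i$ of every cell $j$. Then

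$$T_l(\mathbf p)=1+\alpha\boldsymbol\mu^\mathsf{T}\mathbf z\le1+\alpha P=\kappa,$$

so any assignment of profiles satisfies (3).

Let $\mathbf z^{(t)}$ be the cell means in round $t$, and let $\mathbf z^{(N+1)}$ be those of the output. Write $\bar z_t$ for the average of the entries of $\mathbf z^{(t)}$. The point $(\bar z_1,\dots,\bar z_t)$ lies in the convex hull of the $J$ points $(z_j^{(1)},\dots,z_j^{(t)})\in\mathbb R^t$. By Carathéodory's theorem, once $\mathbf z^{(t)}$ is known we can choose a probability vector $\boldsymbol\mu_t$, supported on at most $t+1$ cells, with

$$\boldsymbol\mu_t^\mathsf{T}\mathbf z^{(h)}=\bar z_h,\qquad h=1,\dots,t. \tag{18}$$

Put $\boldsymbol\mu_0=\mathbf 0$.

*The answers.* All cells are initially *open*. In round $t\le N$, after seeing the probe, close every open cell in the support of $\boldsymbol\mu_t$ and give its streams the profile $\boldsymbol\mu_{t-1}$. Answer the streams of closed cells according to their profiles. Give every stream of an open cell the answer $T_l=1+\alpha\bar z_t$.

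After the output $\mathbf p$ is announced, let $E$ be the union of the supports of $\boldsymbol\mu_1,\dots,\boldsymbol\mu_{N+1}$. Then $|E|\le\sum_{t=1}^{N+1}(t+1)=\zeta J<J$. Among the streams in cells outside $E$, let $u$ have the least output power. Give $u$ the profile $\boldsymbol\mu_{N+1}$, and give all other streams of open cells the profile $\boldsymbol\mu_N$.

By (18), these profiles reproduce every answer given. The algorithm therefore outputs $\mathbf p$ on the resulting network. A closed cell hears only cells closed earlier, stream $u$ hears only cells of $E$, and all other streams hear only closed cells. In particular, $\mathbf F$ has zero diagonal and no stream hears the cell of $u$.

*The optimal value.* Assign power $S_{t-1}$ to each stream of a cell closed in round $t$, power $\kappa$ to $u$, and power $S_N$ to all other streams. Since $S_k=1+\alpha S_{k-1}$ and $S_k$ increases with $k$, every SIR is at least one. Only the cell of $u$ exceeds its budget, by a factor of at most $1+\kappa/(mP)=1+1/(mr)$. Dividing all powers by this factor gives

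$$\tau_*\ge\frac1{1+1/(mr)}. \tag{19}$$

*The output.* By the choice of $u$, we have $p_u\le P$ and $\bar z_{N+1}\ge(1-\zeta)p_u$. Therefore

$$\Gamma(\mathbf p)\le\frac{p_u}{1+\alpha(1-\zeta)p_u}\le\frac1{1-\zeta}\cdot\frac P{1+\alpha P}=\frac r{1-\zeta}.$$

Together with (19), this proves (12). □

### E. Proof of Theorem 5

The argument uses indistinguishable local views, as in lower bounds for distributed graph algorithms [16]. Here let $\alpha=\alpha_{N+1}$, $P=S_{N+1}$ and $r=r_{N+1}=P/(1+\alpha P)$. Take unit priorities, direct gains and noise powers, with the constraints $p_l\le P$.

Order the streams uniformly at random and cut the ordering into $M=\lfloor L/(N+2)\rfloor$ chains of $N+2$ streams. Within a chain, each stream after the first hears its predecessor with gain $\alpha$. All other cross gains are zero. The network lies in $\mathcal C_\kappa$. Assigning the powers $S_0,\dots,S_{N+1}$ along each chain, and power one to any leftover stream, shows that $\tau_*\ge1$.

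Fix the random bits and a value of the common string, and regard the output as round $N+1$. By induction on $t$, the round-$t$ power of a stream with at least $t-1$ predecessors is a fixed function of its own index and those of its $t-1$ nearest predecessors. Let $f\ge0$ be this function for $t=N+1$. Call a tuple $(l_0,\dots,l_{N+1})$ of distinct streams *good* if

$$P\ge f(l_1,\dots,l_{N+1})\ge s\bigl(1+\alpha f(l_0,\dots,l_N)\bigr).$$

The algorithm can succeed with this string only if every chain is good.

Choose $K\ge2$ with $s(s/r)^{K-1}>P$. Since $1+\alpha x\ge x/r$ on $[0,P]$, the $K$ consecutive windows of a sequence of $K+N+1$ distinct streams cannot all be good. Otherwise the last value of $f$ would be at least $s(s/r)^{K-1}$. Averaging over such sequences shows that a uniformly random tuple, drawn from any set of at least $K+N+1$ streams, is good with probability at most $1-1/K$.

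Reveal the chains one at a time. Each of the first $M-K$ is drawn uniformly from such a set, so all chains are good with probability at most $e^{-(M-K)/K}$. A union bound over the strings, followed by averaging over the random bits, bounds the success probability by $2^ce^{-(M-K)/K}$. Some fixed network satisfies the same bound. With $c_0=1/(2K(N+2))$ and $c\le c_0L$, it is at most $e^{-c_0L}$ for large $L$. □

### F. Proof of Theorem 6

By Theorem 1, $r_N\tau_*\le\sigma_j^{(h)}\le\tau_j$ for all $j$ and $h$. In cell $j$ we thus have $p_l\le y_l(\tau_j)$, so $\mathbf p$ is feasible.

Fix a stream $l$ of cell $j$. Let $k$ attain the minimum in (14), and put $s=\sigma_j^{(N-k)}$.

If $k=0$, then (3) gives $p_l=\kappa sb_l\ge sT_l(\mathbf p)$.

If $k\ge1$, every cell $j'$ equal or adjacent to $j$ has $\sigma_{j'}^{(N-k+1)}\le s$. Each stream $i$ of such a cell therefore has $p_i\le x_{k-1,i}(s)$. The remaining cells contribute at most $\eta b_l$ to $T_l(\mathbf p)$. Hence

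$$T_l(\mathbf p)\le T_l(\mathbf x_{k-1}(s))+\eta b_l\le(1+\eta)T_l(\mathbf x_{k-1}(s))=\frac{(1+\eta)p_l}s.$$

In both cases the weighted SIR is at least $s/(1+\eta)\ge r_N\tau_*/(1+\eta)$. □
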